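Claude

*Autonomous unpublished manuscript*

Statistics/Probability Theory

# Sample sizes and rates of minimum dual ϕ-divergence estimates

**Abstract**

Under strong smoothness conditions, all minimum dual ϕ-divergence estimates are asymptotically efficient. In this Note, we show how far this equivalence with maximum likelihood extends. For every strictly convex $\mathcal C^2$ function $\varphi$ with $\varphi''(1)>0$, we determine up to constants the worst-case sample size needed in a correctly specified model of $N$ laws, for large $N$, small Hellinger error and small failure probability. As a function of $N$, it is of order $\log N$ for the likelihood and Jensen–Shannon divergences, of order $N$ for the Hellinger divergence, and infinite for the $\chi^2$ divergences. For the power divergence of index $\gamma\in(0,1)$, we show that the worst-case exponent of the Hellinger rate, in compact models whose densities satisfy a Hölder condition in the parameter, is $(1-\gamma)/2$. The lower bound holds in one-parameter models which are differentiable in quadratic mean, at a point where maximum likelihood is efficient.

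**Résumé**

**Tailles d'échantillon et vitesses des estimateurs du minimum des ϕ-divergences duales.** Nous déterminons, à des constantes près, la taille d'échantillon requise dans le pire cas par ces estimateurs dans un modèle fini bien spécifié. Pour les divergences de puissance d'indice $\gamma\in(0,1)$, nous obtenons aussi l'exposant de leur pire vitesse dans les modèles höldériens compacts.

## Version française abrégée

Soit $\varphi$ strictement convexe, de classe $\mathcal C^2$, avec $\varphi(1)=\varphi'(1)=0$ et $\varphi''(1)=1$. Dans un modèle de $N$ lois contenant la vraie loi, on demande que le carré de l'erreur de Hellinger soit au plus $\varepsilon$ avec probabilité $1-\delta$, pour $N$ grand et $\varepsilon,\delta$ petits. Si $x\varphi'(x)/(x-1)$ n'est pas bornée, aucune taille d'échantillon ne suffit uniformément. Sinon, la taille requise est $\Psi(N/\delta)/\varepsilon$, à des constantes près dans l'argument et en facteur, où $\Psi$ est définie en (4).

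Pour la divergence de puissance d'indice $\gamma\in(0,1)$, l'erreur de Hellinger est $o_P(n^{-(1-\gamma)/2})$ sous la condition (C.1). Un exemple, dans lequel le maximum de vraisemblance est efficace, montre que cet exposant est optimal.

## 1. Introduction and notations

Let $\varphi$ be a strictly convex $\mathcal C^2$ function on $(0,+\infty)$ with $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)>0$. Multiplying $\varphi$ by a constant does not change the estimates below, so we take $\varphi''(1)=1$. The associated divergence is $\phi(Q,P):=\int\varphi(\mathrm dQ/\mathrm dP)\,\mathrm dP$. Put
$$a(x):=\varphi'(x),\qquad b(x):=x\varphi'(x)-\varphi(x).$$
Both functions are increasing and vanish at $1$. Also $a\le b$, since $(b-a)'=(x-1)\varphi''$.

The power divergences correspond to $\varphi_\gamma(x):=(x^\gamma-\gamma x+\gamma-1)/(\gamma(\gamma-1))$, with the limits $\varphi_0(x)=x-1-\log x$ and $\varphi_1(x)=x\log x-x+1$. The indices $-1,0,\frac12,1,2$ give the modified $\chi^2$, likelihood, Hellinger, Kullback–Leibler and $\chi^2$ divergences.

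Let $\{P_\theta,\ \theta\in\Theta\}$ be an identifiable model with positive densities $p_\theta$ with respect to a measure $\lambda$. Let $X_1,\dots,X_n$ be i.i.d. with law $P_{\theta_0}$, where $\theta_0\in\Theta$. We write $Pf$ for $\int f\,\mathrm dP$, and we assume that $P_\alpha|a(p_\alpha/p_\theta)|<\infty$ for all $\alpha,\theta$. Define
$$T_n(\theta,\alpha):=nP_\alpha\,a\Big(\frac{p_\alpha}{p_\theta}\Big)-\sum_{i=1}^n b\Big(\frac{p_\alpha}{p_\theta}(X_i)\Big),\tag{1}$$
$$\hat\phi_n(\alpha):=\frac1n\sup_{\theta\in\Theta}T_n(\theta,\alpha),\qquad \hat A_n:=\arg\min_{\alpha\in\Theta}\hat\phi_n(\alpha).\tag{2}$$
The elements of $\hat A_n$ are the minimum dual ϕ-divergence estimates (MDϕE's) of Keziou [9]; see also Liese and Vajda [10] and Broniatowski and Keziou [4]. The choice $\varphi_0$ gives the maximum likelihood estimate (MLE). Since $T_n(\alpha,\alpha)=0$, we always have $\hat\phi_n\ge0$. Errors are measured by $h^2(\alpha,\theta):=\int(\sqrt{p_\alpha}-\sqrt{p_\theta})^2\,\mathrm d\lambda$.

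According to Theorem 2.3 of [9], every MDϕE is asymptotically efficient if consistency and $\mathcal C^3$ domination conditions hold. Broniatowski and Vajda [5] asked how efficiency and robustness depend on $\varphi$. Broniatowski [3] and Al Mohamad [1] stressed the closeness of MDϕE's to the MLE. The same estimates appear as "$f$-learning" in Gao, Liu, Yao and Zhu [7], and Shen, Chen and Zhang [12] proved the asymptotic equivalence of $f$-divergence adversarial estimates in regular, correctly specified models.

Upper bounds are known for particular divergences. For the MLE, see Wong and Shen [13]. For the Jensen–Shannon divergence, see Kaji, Manresa and Pouliot [8], and Puchkin et al. [11], whose discriminators are bounded away from $0$ and $1$. Baraud [2] used the Hellinger case of (1) to construct a different estimate, with the average of two candidate densities in the denominator, so that the ratio is bounded.

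We show that the equivalence with the MLE is in general not uniform, and that it fails under differentiability in quadratic mean. In both cases we give matching upper and lower bounds. To our knowledge, the lower bounds and the treatment of a general $\varphi$ are new. They involve neither outliers nor misspecification.

## 2. Results

### 2.1. The sample size in finite models

Let $\pi(n,N,\varepsilon)$ be the supremum, over all models with at most $N$ laws and all $\theta_0$, of
$$\mathbb P\big\{h^2(\alpha,\theta_0)>\varepsilon\ \text{ for some }\alpha\in\hat A_n\big\}.\tag{3}$$
The sample size needed by the MDϕE is
$$n_\varphi(N,\varepsilon,\delta):=\sup\{n:\ \pi(n,N,\varepsilon)>\delta\}.$$
Define
$$L:=\sup_{x\ne1}\frac{x\,a(x)}{x-1}\in[1,+\infty],\qquad \rho(x):=2+\frac{x}{b(x)}\quad(x\ge2),$$
$$\Psi(t):=\sup\big\{k\,b(x):\ k\in\{0,1,2,\dots\},\ x\ge2,\ \rho(x)^k\le t\big\}\quad(t\ge1).\tag{4}$$
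If $L<\infty$, then $a$ is bounded above, so $b(x)/x=a(x)-\varphi(x)/x\to0$ as $x\to\infty$. Hence $\Psi$ is finite in this case.

**Theorem 2.1.** *There are positive constants $c,C$, depending only on $\varphi$, such that the following holds for all $N\ge C$ and all $\varepsilon,\delta\in(0,c]$.*

(1) *If $L=\infty$, then $n_\varphi(N,\varepsilon,\delta)=\infty$.*

(2) *If $L<\infty$, then*
$$\frac c\varepsilon\,\Psi\Big(\frac{cN}\delta\Big)\ \le\ n_\varphi(N,\varepsilon,\delta)\ \le\ \frac C\varepsilon\,\Psi\Big(\frac{CN}\delta\Big).$$

*Both statements remain true if "for some" is replaced by "for all" in* (3). *They therefore hold for any rule of choice among minimizers.*

**Corollary 2.1.** *In this range, $n_\varphi$ has the same order $\varepsilon^{-1}\log(N/\delta)$ as for the MLE if and only if $L<\infty$ and $b(x)=O(\log x)$ as $x\to\infty$. The orders for the usual divergences are as follows.*

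| Divergence | $\varphi(x)$ | Order of $\varepsilon\, n_\varphi$ |
|---|---|---|
| Likelihood | $\varphi_0$ | $\log(N/\delta)$ |
| Jensen–Shannon | $2x\log\frac{2x}{1+x}+2\log\frac2{1+x}$ | $\log(N/\delta)$ |
| Triangular | $(x-1)^2/(x+1)$ | $\log(N/\delta)$ |
| Hellinger | $2(\sqrt x-1)^2$ | $N/\delta$ |
| Power, $0<\gamma<1$ | $\varphi_\gamma$ | $(N/\delta)^{\gamma/(1-\gamma)}$ |
| Power, $\gamma<0$ or $\gamma\ge1$ | $\varphi_\gamma$ | $\infty$ |

**Remark 1.** The Jensen–Shannon, triangular and Hellinger divergences are within constant factors of one another. Yet the sample sizes of their dual estimates differ exponentially. Among power divergences, only the likelihood gives the logarithmic order.

**Remark 2.** Wrong minimizers already occur with normal laws. Take the Hellinger divergence and the laws $\mathcal N(\theta,I_d)$, $\theta\in\{0,\mu e_1,\dots,\mu e_d\}$, with $d=n^2$, $\mu^2=4\log(2n)$ and $\theta_0=0$. Here
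$$T_n(\theta,\alpha)\le4n-2\sum_i\sqrt{p_\alpha/p_\theta}\,(X_i).$$
For $\alpha=\mu e_j$ and $\theta=\mu e_l$, $l\ne j$, each term of the sum exceeds $10$ with probability tending to $1/2$. By Hoeffding's inequality, all these $T_n$ are negative with probability tending to one. For $\theta=0$, one observation with $j$th coordinate at least $\mu$ makes $T_n\le0$. This happens independently for each $j$, with probability of order $1/(n\sqrt{\log n})$. So, with probability tending to one, $\hat A_n$ contains at least $cn/\sqrt{\log n}$ wrong points, while the MLE equals $\theta_0$.

### 2.2. The rate of convergence in parametric models

We now fix the model and take $\varphi=\varphi_\gamma$ with $0<\gamma<1$. We consider the following condition.

(C.1) $\Theta$ is a compact subset of $\mathbb R^d$, and there are $\beta>0$ and a $\lambda$-integrable function $F$ such that $|p_\theta-p_{\theta'}|\le F\,\|\theta-\theta'\|^\beta$ for all $\theta,\theta'$.

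Under (C.1), $T_n$ is continuous, so $\hat A_n$ is not empty. For comparison, the Hellinger error of the MLE is then $O_P(\sqrt{\log n/n})$; see [13].

**Theorem 2.2.** *Let $0<\gamma<1$ and assume* (C.1). *Then*
$$\sup_{\alpha\in\hat A_n}h(\alpha,\theta_0)=o_P\big(n^{-(1-\gamma)/2}\big).$$

This exponent cannot be improved. Fix $\kappa$ with $(1-\gamma)/2<\kappa<1/2$, and then $\sigma\in(0,1)$ with $\gamma\sigma>1-2\kappa$. Let $\lambda$ be the uniform law on $[-2,2]$, and let $\Theta=[-\theta_1,\theta_1]$. Put
$$u_\theta:=\operatorname{sgn}(\theta)|\theta|^{1/\kappa},\qquad s_\theta(y):=|u_\theta|^{-\sigma}\Big(1-\frac{|y-u_\theta|}{u_\theta^4}\Big)_+,\qquad q_\theta:=\tfrac12|u_\theta|^{4-\sigma},$$
with $s_0:=0$. Define the densities
$$p_\theta(y):=\begin{cases}1+s_\theta(y),&|y|\le1,\\ 1+\theta\operatorname{sgn}(y)-q_\theta,&1<|y|\le2.\end{cases}\tag{5}$$

**Theorem 2.3.** *For $\theta_1$ small enough, the model* (5) *is identifiable, satisfies* (C.1), *and is differentiable in quadratic mean at each interior point. Moreover $h(\theta,0)\asymp|\theta|$, and the Fisher information at $0$ is $I_0=1/2$. If $\theta_0=0$, then*

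(1) *the MLE $\hat\theta_n$ is efficient: $\sqrt n\,\hat\theta_n$ converges in distribution to $\mathcal N(0,I_0^{-1})$;*

(2) *for $\varphi=\varphi_\gamma$ and every $z>0$,*
$$\liminf_{n\to\infty}\mathbb P\big\{|\alpha|\ge z\,n^{-\kappa}\ \text{ for all }\alpha\in\hat A_n\big\}\ge\exp(-z^{1/\kappa}).$$

**Remark 3.** For the Hellinger divergence, the worst-case exponent under (C.1) is thus $1/4$. The model (5) does not satisfy the $\mathcal C^3$ conditions of [9], and it shows that they cannot be weakened to differentiability in quadratic mean, even together with (C.1). A narrow peak moving with the parameter is a classical device for defeating the MLE; see Ferguson [6]. Here the peak is too low to affect the MLE, but high enough to affect the MDϕE.

## 3. Proofs

The letters $c,C$ denote positive constants which may change from line to line. In Sections 3.1–3.3 they depend only on $\varphi$. Put $H(x):=(\sqrt x-1)^2$. The ratio $\varphi/H$ extends to a positive continuous function on $(0,\infty)$, with positive lower limits at $0$ and $\infty$. Hence, for some $c_0\in(0,1]$,
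$$\varphi\ge c_0H\ \text{ on }(0,\infty);\qquad\text{also}\quad H(x)\ge x/12\ \text{ for }x\ge2.\tag{6}$$

### 3.1. The upper bound in Theorem 2.1

**Lemma 3.1.** *Assume $L<\infty$.*

(a) *For all $\theta$ and $s>0$, $\ \mathbb P\{T_n(\theta,\theta_0)\ge s\}\le e^{-s/L}$.*

(b) *Let $t\ge\rho(2)$, $\alpha\in\Theta$, $r:=p_\alpha/p_{\theta_0}$ and $h:=h(\alpha,\theta_0)$. Put $\Lambda_t:=\{x\ge2:\rho(x)>t\}$ and $V_n:=\sum_i(b\mathbf 1_{\Lambda_t})(r(X_i))$. Then, for constants $c_1,C_1>0$ depending only on $\varphi$,*
$$\mathbb P\big\{T_n(\theta_0,\alpha)+V_n\le c_1nh^2\big\}\le t^{-c_1nh^2/\Psi(t)},\qquad \mathbb EV_n\le C_1nh^2/t.$$

*Proof.* (a) By the definition of $L$, we have $1-a(x)/L\ge1/x$ for $x\ge1$, and $1\le1-a(x)/L\le1/x$ for $x\le1$. The function $b+L\log(1-a/L)$ has derivative $\varphi''(x)\{x-(1-a(x)/L)^{-1}\}$. It is therefore minimal at $1$, which gives $e^{-b/L}\le1-a/L$. With $z:=P_{\theta_0}a(p_{\theta_0}/p_\theta)/L$, we get
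$$\mathbb E\,e^{T_n(\theta,\theta_0)/L}\le\big(e^z(1-z)\big)^n\le1.$$
Markov's inequality proves (a).

(b) If $x\ge2$ and $\rho(x)\le t$, the choice $k=\lfloor\log t/\log\rho(x)\rfloor$ in (4) gives
$$b(x)\log t\le2\Psi(t)\log\rho(x).\tag{7}$$
In particular $\Psi(t)\ge c\log t$. Let $\tau:=\eta\log t/\Psi(t)$ with $0<\eta\le1/2$, so that $\tau\le C\eta$. Let $\tilde b:=b-b\mathbf 1_{\Lambda_t}$. We claim that, for $\eta$ small enough depending only on $\varphi$,
$$\tau^{-1}\big(e^{\tau\tilde b(x)}-1\big)\le x\,a(x)-\tfrac{c_0}2H(x)\qquad\text{for all }x>0.\tag{8}$$

If $x\in\Lambda_t$, the left side is zero, and $xa=b+\varphi\ge c_0H$.

If $x\ge2$ and $x\notin\Lambda_t$, then (7), Bernoulli's inequality and $b\le Lx$ give
$$\tau^{-1}(e^{\tau b}-1)-b\le b(e^{\tau b}-1)\le b(\rho^{2\eta}-1)\le2\eta\,b(\rho-1)\le2\eta(L+1)x.$$
Since $b=xa-\varphi$, (8) follows from (6).

If $x<2$, put $\bar b:=\max(b,-2L)$. On $(0,2)$ this function is bounded and satisfies $\bar b^2\le CH$. So the left side of (8) is at most $\bar b+C\eta H$. On the same interval, $xa\ge-L$ and $H\le1$, whence
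$$xa-\bar b=\min(\varphi,\,xa+2L)\ge c_0H.$$
This proves (8).

Since $P_\alpha a(r)=P_{\theta_0}[r\,a(r)]$ and $P_{\theta_0}H(r)=h^2$, (8) yields
$$\mathbb E\,e^{-\tau(T_n(\theta_0,\alpha)+V_n)}\le e^{-c_0\tau nh^2/2}.$$
The first bound follows with $c_1=c_0\eta/4$. For the second, note that on $\Lambda_t$ we have $tb\le\rho b=2b+x\le12(2L+1)H$. ∎

Now take $t=CN/\delta$ and $n\varepsilon\ge C\Psi(t)$, with $C$ large. Apply Lemma 3.1 to each point of $\Theta$, and apply Markov's inequality to $V_n$. Outside an event of probability at most $N(2+2C_1/c_1)/t\le\delta$, we have
$$n\hat\phi_n(\theta_0)\le L\log t,\qquad n\hat\phi_n(\alpha)\ge T_n(\theta_0,\alpha)\ge c_1n\varepsilon/2\quad\text{whenever }h^2(\alpha,\theta_0)>\varepsilon.$$
As $\Psi(t)\ge c\log t$, no such $\alpha$ belongs to $\hat A_n$. ∎

### 3.2. The lower bounds in Theorem 2.1

We use finite sample spaces, whose points we call cells. The *weight* of a cell under a law is $n$ times its probability. A cell with weight $\mu$ under $P_\alpha$, weight $\nu$ under $P_\theta$, and $\zeta$ observations contributes
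$$\mu\,a(\mu/\nu)-\zeta\,b(\mu/\nu)\tag{9}$$
to $T_n(\theta,\alpha)$.

We shall make $\hat\phi_n$ vanish at a distant law. To exclude ties, we also need $\hat\phi_n>0$ at all the laws close to the true one. The next lemma lets us arrange these laws in a cycle, as in Condorcet's paradox.

**Lemma 3.2.** *If $\varphi\ne\varphi_0$, there are $K\ge2$, $\xi\in\{0,1\}$ and distinct positive numbers $w_s$, $s\in\mathbb Z/K\mathbb Z$, with sum $W\le1$, such that*
$$\sum_s\big\{w_s\,a(w_s/w_{s+1})-\xi\,b(w_s/w_{s+1})\big\}>0.\tag{10}$$

*Proof.* Put $v:=\varphi-\varphi_0$ and
$$g_1(x):=xa(x)-x+1=xv'(x),\qquad g_2(x):=b(x)-\log x=xv'(x)-v(x).$$
Suppose that $g_1\le0\le g_2$ everywhere. Then $v\le0$, $v$ is nonincreasing and $v(x)/x$ is nondecreasing. Since $v(1)=0$, the last two properties give $v\ge0$ on $(0,1]$ and on $[1,\infty)$ respectively. So $v=0$, a contradiction. Hence there is $x\neq1$ with $g_1(x)>0$ or $g_2(x)<0$.

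Take $w_s:=w\,x^{s/(K-1)}$ for $0\le s<K$. One of the ratios $r_s:=w_s/w_{s+1}$ equals $x$, and the others equal $x^{-1/(K-1)}$. Both $g_1(y)$ and $g_2(y)$ are $O((y-1)^2)$ near $1$. After telescoping, the sum in (10) is
$$\sum_sw_{s+1}g_1(r_s)-\xi\sum_sg_2(r_s)=w\{g_1(x)+O(1/K)\}-\xi\{g_2(x)+O(1/K)\}.$$
Take $\xi=0$ if $g_1(x)>0$, and $\xi=1$ otherwise. Choose $K$ large, then $w$ small. ∎

For $\varphi=\varphi_0$ we put $K=1$, $w_0=W=1$ and $\xi=0$.

**The case $L<\infty$.** Let $D$ be a large constant, and let $B_0$ be large compared with $D$. Both depend only on $\varphi$. Fix $x\ge2$, $k\ge1$ and $n$ such that
$$B:=k\,b(x)\ge B_0,\qquad n\ge DB.$$
Put $R:=\lceil Dx/b(x)\rceil$. Then $x/R\le b(x)/D$ and $R\le D\rho(x)$.

The sample space consists of $K$ cycle cells, $kR$ rare cells, a cell $*$ and a cell $\circ$. We define laws $P_j$, for $j\in\mathbb Z/K\mathbb Z$, and $Q_S$, for $S$ a set of at most $k$ rare cells, by the following weights.

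| | cycle cell $s$ | rare cell | $*$ | $\circ$ |
|---|---|---|---|---|
| $P_j$ | $w_{s+j}$ | $1/R$ | $1$ | the rest |
| $Q_S$ | $w_s$ | $x/R$ on $S$, $1/R$ off $S$ | $B/D$ | the rest |

The total weight outside $\circ$ is at most $1+k+2B/D$. This is at most $n/2$, because $k\le B/b(2)$. The true law is $P_0$. The cell $*$ shows that
$$h^2(Q_S,P_0)\ge B/(4Dn).\tag{11}$$

Let $E$ be the event that $*$ is empty, that each cycle cell contains exactly $\xi$ observations, and that the number $Z$ of observations in rare cells lies in $[k/2,k]$. We check that $\mathbb P(E)\ge c_2>0$, uniformly in $x,k,n$.

The probability of the first two requirements depends only on $n$ and has a positive Poisson limit. Given them, $Z$ is binomial with parameters $n-K\xi$ and $k/(n-W-1)\le1/2$. Its mean is within $1/4$ of $k$ when $D$ is large. By the Berry–Esseen theorem, the conditional probability that $k/2\le Z\le k$ tends to $1/2$ as $k\to\infty$, uniformly in $n$. For each fixed $k$, the conditional probability that $Z=k$ is positive and has a positive limit as $n\to\infty$. This proves the bound.

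On $E$, let $O$ be the set of occupied rare cells. We compare $\alpha=Q_O$ with $\theta=Q_S$ or $\theta=P_j$, putting $S=\emptyset$ in the second case. Let $Z_S\ge|O\setminus S|$ be the number of observations in $O\setminus S$. The contributions (9) are bounded as follows, with a constant $C'$ that does not depend on $D$.

- The cells of $O\setminus S$ contribute at most $|O\setminus S|Lx/R-Z_Sb(x)\le-(1-L/D)Z_Sb(x)$.
- The cells of $S\setminus O$ are empty and have ratio below $1$, so they contribute at most $0$. The other rare cells contribute $0$.
- The cycle cells and $*$ contribute $0$ if $\theta=Q_S$, and at most $C'+LB/D$ if $\theta=P_j$.
- In the cell $\circ$ we have $\zeta\ge n-K-k\ge\mu$. If $\mu\ge\nu$, the contribution is at most $0$, since $0\le a\le b$ on $[1,\infty)$. Otherwise it is at most $n|b(\mu/\nu)|\le C'(\nu-\mu)$. Here $\nu-\mu\le Z_Sb(x)/D$ if $\theta=Q_S$, and $\nu-\mu\le(Zb(x)+B)/D$ if $\theta=P_j$.

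For $D\ge6(L+C')$, summing gives
$$T_n(Q_S,Q_O)\le0,\qquad T_n(P_j,Q_O)\le-B/4+C'<0.$$
On the other hand, $T_n(P_{j+1},P_j)>0$ for every $j$, by (10). If $\varphi=\varphi_0$, we have instead $T_n(Q_O,P_0)=-T_n(P_0,Q_O)>0$.

Consider a model made of all the $P_j$ and some of the $Q_S$. If $E$ holds and the model contains $Q_O$, then $\hat\phi_n(Q_O)=0<\hat\phi_n(P_j)$ for all $j$. Every minimizer is then one of the $Q_S$.

There are at most $(eR)^k\le(eD\rho(x))^k$ sets $S$. Keep the $N-K\ge N/2$ sets with the largest values of $\mathbb P(E\cap\{O=S\})$, or all the sets if there are fewer. In the resulting model, every minimizer satisfies (11) with probability at least
$$c_2\min\Big\{1,\ \frac{N}{2(eD\rho(x))^k}\Big\}.\tag{12}$$

It remains to choose $x,k,n$. Put $t:=c_2N/(4eD\delta)$, which is large in the range of the theorem. Take $x\ge2$ and $k_0\ge1$ with $\rho(x)^{k_0}\le t$ and $k_0b(x)\ge\Psi(t)/2$. Fix an integer $l$ with $2^{l-1}\ge eD$, and put $k:=\lceil k_0/l\rceil$. Since $eD\rho(x)\le\rho(x)^l$ and $l(k-1)\le k_0-1$,
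$$(eD\rho(x))^k\le eD\rho(x)^{k_0}\le eDt.$$
Thus (12) is at least $\min(c_2,2\delta)>\delta$. Also $B\ge\Psi(t)/(2l)\ge B_0$.

Finally take $n:=\lfloor B/(8D\varepsilon)\rfloor$. For $\varepsilon\le1/(16D^2)$ we have $n\ge B/(16D\varepsilon)\ge DB$, and the right side of (11) exceeds $\varepsilon$. Hence $n_\varphi\ge\Psi(t)/(32lD\varepsilon)$.

**The case $L=\infty$.** Either $a(x)\to\infty$ as $x\to\infty$, or $\inf_{x<1}xa(x)=-\infty$.

In the first case, fix $n$ and a small $\eta>0$. Consider the two probability vectors
$$P=(1-2\eta,\ \eta,\ \eta),\qquad Q=(\eta,\ 1-\eta-\eta/x,\ \eta/x),$$
where $P$ is the true law. With probability at least $1-2n\eta$, all observations fall in the first cell. On this event, $T_n(Q,P)\to+\infty$ as $x\to\infty$, while $T_n(P,Q)$ stays bounded above. So $Q$ is the only minimizer for large $x$, and $h^2(P,Q)\ge1$.

In the second case, use the $K$ cycle cells and three cells $*,\dagger,\circ$. Give $P_j$ the weights $w_{s+j}$ on the cycle cells and $1$ on each of $*$ and $\dagger$. Give $Q$ the weights $w_s$ on the cycle cells, $n/2$ on $*$, and $x\in(0,1)$ on $\dagger$. The rest goes to $\circ$.

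Under $P_0$, with probability bounded below for large $n$, both $*$ and $\dagger$ are empty and each cycle cell contains $\xi$ observations. Then $\hat\phi_n(P_j)>0$ for all $j$, by (10). Moreover $T_n(P_j,Q)\le xa(x)+Cn$, which is negative for a suitable $x$. So $Q$ is the only minimizer, and $h^2(Q,P_0)\ge1/4$ for large $n$. This completes the proof of Theorem 2.1. ∎

### 3.3. Proof of Corollary 2.1

By Theorem 2.1, we may assume $L<\infty$. We have seen that $\Psi(t)\ge c\log t$ for large $t$. If $b(x)=O(\log x)$, then $b\le C\log\rho$ on $[2,\infty)$, so $\Psi(t)\le C\log t$. Conversely, the logarithmic order of $n_\varphi$ forces $\Psi(t)=O(\log t)$, and then $b(x)\le\Psi(\rho(x))=O(\log x)$.

For the first three lines of the table, $L$ is finite, and $b$ is respectively $\log x$, $2\log\frac{1+x}2$ and a bounded function.

For $0<\gamma<1$, we have $L<\infty$ and $b(x)=(x^\gamma-1)/\gamma\asymp\rho(x)^g$ on $[2,\infty)$, with $g:=\gamma/(1-\gamma)$. If $k\ge1$ and $\rho^k\le t$, then $k\rho^g\le k2^{-g(k-1)}t^g\le Ct^g$. The choice $k=1$ attains this order, so $\Psi(t)\asymp t^g$ for large $t$.

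If $\gamma\ge1$, then $a$ is unbounded above. If $\gamma<0$, then $xa(x)\to-\infty$ as $x\to0$. In both cases $L=\infty$. ∎

### 3.4. Proof of Theorem 2.2

For $\varphi_\gamma$, formula (1) reads
$$T_n(\theta,\alpha)=\frac n{1-\gamma}\Big(1-\int p_\alpha^\gamma p_\theta^{1-\gamma}\,\mathrm d\lambda\Big)-\frac1\gamma\sum_i\Big\{\Big(\frac{p_\alpha}{p_\theta}(X_i)\Big)^\gamma-1\Big\}.\tag{13}$$
Put $r_\theta:=p_\theta/p_{\theta_0}$ and $G:=F/p_{\theta_0}$. Since $P_{\theta_0}G<\infty$, we have $\max_iG(X_i)=o_P(n)$. Fix $\eta\in(0,1)$. We work on the event, of probability tending to one, on which $G(X_i)\le n$ and $r_\theta(X_i)\le\eta n$ for all $i$ and $\theta$.

For a large constant $M$, take $\Theta_n\subset\Theta$ such that each $\theta$ has a neighbour $\theta'\in\Theta_n$ with $\|\theta-\theta'\|^\beta\le n^{-M}$. We can ensure $|\Theta_n|\le n^{M'}$, with $M,M'$ independent of $\eta$. Then
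$$|r_\theta-r_{\theta'}|(X_i)\le n^{1-M},\qquad h^2(\theta,\theta')\le P_{\theta_0}|r_\theta-r_{\theta'}|\le Cn^{-M}.$$
Since $|y^s-z^s|\le|y-z|^s$ for $0<s<1$, (13) gives $|T_n(\theta_0,\theta)-T_n(\theta_0,\theta')|\le1$ for $M$ and $n$ large.

If $T_n(\theta,\theta_0)>0$, then (13) gives $\sum_ir_\theta(X_i)^{-\gamma}\le n/(1-\gamma)$. So $r_\theta(X_i)\ge cn^{-1/\gamma}$ for all $i$. For $M$ large, it follows that $|T_n(\theta,\theta_0)-T_n(\theta',\theta_0)|\le1$. Lemma 3.1(a) and a union bound over $\Theta_n$ now give $n\hat\phi_n(\theta_0)\le C\log n$ with probability tending to one.

Apply Lemma 3.1(b) with $t:=\max_{2\le x\le\eta n}\rho(x)\asymp(\eta n)^{1-\gamma}$. On our event, $V_n=0$ for every $\alpha$. For large $n$,
$$\Psi(t)\le C(\eta n)^\gamma,\qquad\log t\ge\tfrac{1-\gamma}2\log n.$$
Take a large constant $A$, independent of $\eta$. By a union bound, with probability tending to one, every $\alpha'\in\Theta_n$ with $nh^2(\alpha',\theta_0)\ge A(\eta n)^\gamma$ satisfies $T_n(\theta_0,\alpha')\ge c_1A(\eta n)^\gamma$. Hence every $\alpha\in\Theta$ with $nh^2(\alpha,\theta_0)\ge2A(\eta n)^\gamma$ satisfies
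$$n\hat\phi_n(\alpha)\ge c_1A(\eta n)^\gamma-1>n\hat\phi_n(\theta_0).$$
Such an $\alpha$ is not in $\hat A_n$. Since $\eta$ is arbitrary, the theorem follows. ∎

### 3.5. Proof of Theorem 2.3

**The model.** We have $|u_\theta|\le\theta^2$ and $q_\theta\le\theta^6$, and $\theta\mapsto q_\theta$ is $\mathcal C^2$. Take $\theta_1\le1/4$ so small that $|q'_\theta|\le1/2$ on $\Theta$. The constants below remain valid when $\theta_1$ is decreased further. Since $\int s_\theta(y)\,\mathrm dy=2q_\theta$, each $p_\theta$ is a density, and $p_\theta\ge1/2$. Identifiability and $h(\theta,0)\asymp|\theta|$ are immediate from (5).

If $s_\theta(y)\ne0$, then $|y|/2\le|u_\theta|\le2|y|$. The derivative of $s_\theta(y)$ with respect to $u_\theta$, where it exists, is at most $6|u_\theta|^{-\sigma-4}$ in absolute value. Hence, for $0<\beta\le1$,
$$|s_\theta(y)-s_{\theta'}(y)|\le C|y|^{-\sigma}\min\big(1,|y|^{-4}|\theta-\theta'|\big)\le C|y|^{-\sigma-4\beta}|\theta-\theta'|^\beta.$$
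So (C.1) holds for $\beta<(1-\sigma)/4$.

Near a point $\theta\ne0$, the root densities are Lipschitz in the parameter, uniformly in $y$. They are differentiable at $\theta$ for all but three values of $y$. Differentiability in quadratic mean follows by dominated convergence. At $0$ it follows from $\int s_\theta(y)\,\mathrm dy=o(\theta^2)$. The score at $0$ is $\operatorname{sgn}(y)\mathbf 1_{\{|y|>1\}}$, so $I_0=1/2$.

**The sample.** Let $Y$ be the observation closest to $0$, and put $U:=|Y|$. Let $n_+$ and $n_-$ be the numbers of observations in $(1,2]$ and $[-2,-1)$. With probability tending to one:

- $1/(n\log n)\le U\le(\log n)/n$;
- no two observations are within $n^{-3}$ of each other;
- $|n_\pm-n/4|\le\sqrt{n\log n}$ and $n_+\ne n_-$;
- every interval $I$ contains at most $C(\log n+n|I|)$ observations.

The last property follows from Chernoff's bound, applied to a partition into intervals of length about $(\log n)/n$. We assume these properties and take $n$ large. Define $\alpha^*$ by $u_{\alpha^*}=Y$. Then $|\alpha^*|=U^\kappa$, and $0<1-2\kappa<\gamma\sigma$ gives
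$$\log^2n=o(n\alpha^{*2}),\qquad n\alpha^{*2}=o(U^{-\gamma\sigma}).\tag{14}$$

**Step 1: $\hat\phi_n(\alpha^*)=0$.** Split $T_n(\theta,\alpha^*)=T^{\rm out}+T^{\rm in}$ according to whether $|y|>1$ or $|y|\le1$.

On each of the two outer intervals, $r:=p_{\alpha^*}/p_\theta$ is constant. It lies in $[1/3,3]$ and satisfies $|r-1|\asymp|\theta-\alpha^*|$. The contribution (9) of the interval equals $(\mu-\zeta)a(r)-\zeta(b-a)(r)$, where $|\mu-\zeta|\le Cn|\alpha^*|$ and $(b-a)(r)\ge c(r-1)^2$. Thus
$$T^{\rm out}\le Cn|\alpha^*||\theta-\alpha^*|-cn(\theta-\alpha^*)^2\le C'n\alpha^{*2}-c'n\theta^2.\tag{15}$$
For the inner part we use $-b\le1/\gamma$ and $p_{\alpha^*}\,a(p_{\alpha^*}/p_\theta)\le L(s_{\alpha^*}-s_\theta)_+$.

Suppose first that $s_\theta(Y)=0$. Only the observations in the support of $s_\theta$ can contribute positively to $T^{\rm in}$. Therefore
$$T^{\rm in}\le CnU^{4-\sigma}+C(\log n+nu_\theta^4)-b(1+U^{-\sigma}).$$
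If $\theta_1$ is small, the term $Cnu_\theta^4\le Cn\theta^8$ is absorbed by the last term of (15). Then (14) gives $T_n(\theta,\alpha^*)<0$.

Suppose now that $s_\theta(Y)>0$, and put $v:=|u_\theta-Y|$. Then $v<u_\theta^4\le2U^4$. The supports of $s_\theta$ and $s_{\alpha^*}$ lie within $4U^4<n^{-3}$ of $Y$, so they contain no other observation. We have
$$s_\theta(Y)\le U^{-\sigma}\Big(1+\frac{2v}U\Big)\Big(1-\frac v{2U^4}\Big)\le U^{-\sigma}\Big(1-\frac v{4U^4}\Big).$$
Hence $r(Y)\ge1+v/(8U^4)$, and $b(r(Y))\ge\log r(Y)\ge v/(16U^4)$. The derivative bound above gives $\int|s_{\alpha^*}-s_\theta|\,\mathrm dy\le CvU^{-\sigma}$. Also $|\theta-\alpha^*|\le Cv/U$. With the first inequality in (15), we obtain
$$T_n(\theta,\alpha^*)\le v\Big(\frac{Cn}U-\frac1{16U^4}\Big)\le0,$$
because $nU^3\to0$. This completes Step 1.

**Step 2: $\hat\phi_n(\alpha)>0$ whenever $|u_\alpha|<U/2$.** If $|u_\theta|\le3U/4$, then $s_\theta$ vanishes at every observation. The first term of (13) equals $n\gamma\,\phi(P_\alpha,P_\theta)$. For such $\theta$, (6) therefore gives
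$$T_n(\theta,\alpha)\ge cn\,h^2(\alpha,\theta)-J(\theta),\qquad J(\theta):=\sum_\pm n_\pm\,b\Big(\frac{1\pm\alpha-q_\alpha}{1\pm\theta-q_\theta}\Big).$$
Here $J(\alpha)=0$ and $|J''|\le Cn$.

If $\alpha=0$, then $J'(0)=n_--n_+\ne0$. So $T_n(\theta,0)>0$ for some small $\theta$.

If $\alpha\ne0$, write $u:=u_\alpha$ and $\theta_\pm:=\alpha(1\pm u^2)$. As $u\to0$, we have $|u_{\theta_\pm}-u|\sim|u|^3/\kappa$. Thus $|u_{\theta_\pm}|\le3U/4$, and the supports of $s_{\theta_\pm}$ are disjoint from that of $s_\alpha$. It follows that $h^2(\alpha,\theta_\pm)\ge c|u|^{4-\sigma}$. The linear terms cancel in $J(\theta_+)+J(\theta_-)$, whence
$$T_n(\theta_+,\alpha)+T_n(\theta_-,\alpha)\ge cn|u|^{4-\sigma}-Cnu^4>0.$$

By Steps 1 and 2, every $\alpha\in\hat A_n$ satisfies $|\alpha|\ge(U/2)^\kappa$. Since $nU/2$ converges in distribution to a standard exponential variable, assertion (2) follows.

**Step 3: the MLE.** Split the log-likelihood in the same way, $\ell=\ell^{\rm out}+\ell^{\rm in}$. We have $\ell(0)=0$, $\ell^{\rm in}\ge0$ and
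$$\ell^{\rm out}(\theta)=\sum_\pm n_\pm\log(1\pm\theta-q_\theta)\le|n_+-n_-||\theta|-cn\theta^2.\tag{16}$$
If $\ell^{\rm in}(\theta)>0$, then $|u_\theta|\ge U/2$. In this case $n\theta^2\ge n\alpha^{*2}/2$ and
$$\ell^{\rm in}(\theta)\le C(\log n+nu_\theta^4)\log(1+|u_\theta|^{-\sigma})\le C\log^2n+Cn\theta^6.$$
For small $\theta_1$, (14) and (16) then give $\ell(\theta)<0$.

So any maximizer $\hat\theta_n$ of the continuous function $\ell$ satisfies $\ell^{\rm in}(\hat\theta_n)=0$, and hence also maximizes $\ell^{\rm out}$. By (16), $\hat\theta_n=O_P(n^{-1/2})$. The derivative of $\ell^{\rm out}$ at $0$ is $n_+-n_-$, and its second derivative between $0$ and $\hat\theta_n$ is $-n/2+o_P(n)$. Therefore
$$\sqrt n\,\hat\theta_n=\frac{2(n_+-n_-)}{\sqrt n}+o_P(1),$$
which converges in distribution to $\mathcal N(0,2)$. ∎
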